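# How Many Value Functions Does a Pseudo-Disturbance Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Pseudo-disturbances let a model-free controller react to adversarial noise through the temporal-difference errors of auxiliary value functions. The regret bounds of Ghai et al. (2023) for this method do not depend on the state dimension, but they use one value function per state coordinate. We determine how many are needed.

Suppose a controller with $d$ inputs may fit $m$ auxiliary value functions and evaluate $k$ linear combinations of them per step, where $k$ is at least a constant multiple of $d\log T$. For high-dimensional stable linear systems with bandit feedback, we show that the minimax regret is

$$(dT)^{3/4}+T\sqrt{d/m}+d^{2/3}k^{-1/6}T^{5/6}\quad\text{for convex costs,}$$

$$dT^{2/3}+dT/m+dk^{-1/4}T^{3/4}\quad\text{for smooth convex costs,}$$

up to logarithmic factors and capped at $T$. In particular, $O(d\log T)$ learned temporal-difference errors per step give polynomially sublinear regret in every state dimension. Any fixed signal of that width suffers nearly linear regret, and no asymptotically narrower signal gives a polynomial saving.

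## 1 Introduction

Online nonstochastic control chooses actions as functions of past disturbances, and recovering a disturbance normally requires a model. Ghai et al. (2023) showed that value functions can take the model's place. In a linear system, the temporal-difference (TD) error of a linear auxiliary cost is a linear measurement of the disturbance. Stacking these errors gives a *pseudo-disturbance*, which their algorithm MF-GPC feeds to a linear policy.

Their regret bound is free of the state dimension $d_x$. However, it assumes that the map from disturbance to pseudo-disturbance is invertible. The controller must therefore fit $d_x$ value functions and evaluate all of them at every step. Ghai et al. identify both as costs of the method, and they suggest adjusting the signal's dimension for large state spaces. Their theorem does not cover a narrower signal.

This paper asks what regret is possible when both fitting and evaluation are limited. The two limits turn out to have different prices, and we find both.

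### 1.1 Our Contributions

- We give the **minimax regret** as a function of the horizon $T$, the action dimension $d$, and the two budgets $m$ and $k$ (Theorem 4). The bounds match in all four parameters up to logarithms.
- We give an **efficient algorithm**, Narrow GPC, which learns the auxiliary costs that it evaluates. It does not use the system matrices.
- The **lower bound holds on every stable system** of large enough dimension, even for nonlinear controllers that know the system and choose auxiliary costs adaptively.
- We show that **width $\Theta(d\log T)$ is the threshold** for polynomially sublinear regret (Theorems 4 and 5).

The table lists special cases for $T\ge d^3$ and large $d_x$, with logarithms omitted from $m$ and the regret. The last three rows are tight. Where two values of $m$ appear, the second is for smooth costs.

| Signal | Fitted, $m$ | Evaluated, $k$ | Convex | Smooth |
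|---|---|---|---|---|
| Ghai et al. (2023) | $d_x$ | $d_x$ | $dT^{3/4}$ | $d^{4/3}T^{2/3}$ |
| Fixed, wide | $\sqrt{T/d}$; $T^{1/3}$ | $m$ | $(dT)^{3/4}$ | $dT^{2/3}$ |
| Fixed, narrow | $k$ | $\Theta(d\log T)$ | $T$ | $T$ |
| Learned, narrow | $T^{1/3}$; $(dT)^{1/4}$ | $\Theta(d\log T)$ | $d^{1/2}T^{5/6}$ | $(dT)^{3/4}$ |

### 1.2 Control on a Value-Function Budget

A pseudo-disturbance is used both to act and to learn, and the two uses have different requirements.

To act, the controller needs the product of its policy matrices with the disturbance. This product must be accurate, because errors enter the action. But it has few coordinates, and each is itself the TD error of a suitable auxiliary cost.

To learn, the controller needs information about many directions of the disturbance. This information may be noisy, because gradient descent averages it over time. A few randomly selected TD errors suffice.

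The lower bound shows that this division is optimal. Its main step is that one cost observation, accompanied by $k$ measurements of an $n$-dimensional disturbance, carries only $O((k+d)/n)$ Fisher information about the best policy. This remains true after the controller has partly learned that policy.

### 1.3 Related Work

**Online nonstochastic control.** Disturbance-action control was introduced by Agarwal et al. (2019). Gradu et al. (2020) and Cassel and Koren (2020) treated bandit feedback, with polynomial dependence on $d_x$. Ghai et al. (2023) removed that dependence from the regret by exploring in action space, and we use their form of gradient estimator. With a known system, Sun and Lu (2024) obtain $\sqrt T$ bandit regret for strongly convex smooth costs, with dimensions treated as constants. Xu (2026) obtains dimension-free bounds under full cost feedback. None of these works limits the width of the controller's signal.

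**Auxiliary value functions.** Banks of value functions appear in Sutton et al. (2011), and linearity of values in the reward underlies successor features (Barreto et al., 2017). Random auxiliary rewards (Dabney et al., 2021; Lyle et al., 2021) and learned ones (Veeriah et al., 2019) have been studied as tools for representation learning. Here they act as sensors, and we compare them by regret.

**Learning from limited observations.** Our probes are the attribute-sampling estimator of Cesa-Bianchi et al. (2010) and Hazan and Koren (2012). Their regression bounds grow with the ambient dimension, and their lower bounds concern coordinate queries. Random projection is a standard way to remove the ambient dimension (Arriaga and Vempala, 2006). In linear bandits it adds regret of order $T/\sqrt m$ (Yu et al., 2017).

**Bandit convex optimization and lower bounds.** One-point gradient methods give the exponents $3/4$ and $2/3$ (Flaxman et al., 2005; Saha and Tewari, 2011), and batching against memory appears in Arora et al. (2012). The closest lower bound is that of Saha et al. (2021), who show that $T^{3/4}$ is optimal for scalar actions with fully observed high-dimensional contexts. It is the stateless analogue of our first term at $d=1$. We use the van Trees inequality (Gill and Levit, 1995). Combining it with a bound on the trace of the Fisher information under an observation constraint follows Barnes et al. (2020).

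### 1.4 Paper Outline

Section 2 defines the model, and Section 3 constructs the signals. Section 4 gives the algorithm and main results. Section 5 describes the hard instance. The signal lemmas, upper bound and lower bounds are proved in Appendices A, B and C, respectively.

## 2 Setting and Preliminaries

The state $x_t\in\mathbb R^{d_x}$ and action $u_t\in\mathbb R^d$ obey

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_1=0,$$

for $T\ge3$ rounds. The disturbances $w_t$ and costs $c_t$ are chosen in advance by an adversary. Quantities with nonpositive time index are zero, and $\|\cdot\|$ is the Euclidean or spectral norm.

Fix constants $\kappa\ge2$ and $\rho,\gamma\in(0,1)$. Our assumptions follow Ghai et al. (2023), with any stabilizing linear base policy absorbed into $A$ and the costs.

1. $\|A^i\|\le\kappa\rho^i$ for all $i\ge0$, $\|B\|\le\kappa$, and $\|w_t\|\le1$.
2. Each $c_t$ is convex, $|c_t(0)|\le\kappa$, and its subgradients at $z=(x,u)$ have norm at most $\kappa(1+\|z\|)$. We call this case $p=1$. In the smooth case $p=2$, the gradient of $c_t$ is also $\kappa$-Lipschitz.
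3. The comparators are the policies $u_t^M=\sum_{i\ge1}M_iw_{t-i}$ with $\|M_i\|\le\kappa\rho^{i-1}$.

The regret is

$$\mathrm{Regret}=\mathbb E\sum_{t=1}^Tc_t(x_t,u_t)-\inf_M\sum_{t=1}^Tc_t(x_t^M,u_t^M).$$

We write $a\lesssim b$ or $a=\widetilde O(b)$ if $a\le C(\log T)^Cb$, where $C$ depends only on $\kappa,\rho,\gamma$.

For an auxiliary cost $x\mapsto\ell^\top x$, the discounted value functions of the base policy under zero-mean noise are

$$V_\ell(x)=\ell^\top(I-\gamma A)^{-1}x,\qquad Q_\ell(x,u)=\ell^\top x+\gamma V_\ell(Ax+Bu).$$

Substituting the dynamics gives the identity behind Lemma 2 of Ghai et al. (2023):

$$\ell^\top x_t+\gamma V_\ell(x_{t+1})-Q_\ell(x_t,u_t)=\ell^\top\mathcal Tw_t,\qquad \mathcal T=\gamma(I-\gamma A)^{-1}. \tag{1}$$

We call (1) the TD error of $\ell$. Note that $\|\mathcal T\|\le\kappa/(1-\rho)$ and $\|\mathcal T^{-1}\|\le(1+\kappa)/\gamma$. Since $V_\ell$ and $Q_\ell$ are linear in $\ell$, fitting a set of auxiliary costs also fits their span.

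**Definition 1.** An *$(m,k)$-controller* is a randomized algorithm that, in each round $t$,

1. plays $u_t$ and observes the scalar $o_t=c_t(x_t,u_t)$;
2. names at most $k$ auxiliary costs and then observes their TD errors.

It makes no other observations. The auxiliary costs named over the whole run must span a space of dimension at most $m$.

Thus, like the adaptive module of MF-GPC, the controller sees the state only through TD errors. The span may be chosen adaptively. A fixed pseudo-disturbance of width $k$ gives a $(k,k)$-controller.

## 3 Narrow Pseudo-Disturbance Signals

We build three signals. The first limits the number of fitted value functions, and the other two limit the number evaluated.

### 3.1 Signal I: Random Auxiliary Costs

Draw $S\in\mathbb R^{n\times d_x}$ with independent $\mathcal N(0,1/n)$ entries, and fit the auxiliary costs given by its rows. Their TD errors form the vector

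$$\boxed{y_t=S\mathcal Tw_t.}$$

This signal need not determine $w_t$, but it can imitate the actions of any one comparator.

**Lemma 2.** Let $n\ge d$, and fix $N\in\mathbb R^{d\times d_x}$ and $z\in\mathbb R^{d_x}$. Then

$$\mathbb E[NS^\top Sz]=Nz,\qquad \mathbb E\|NS^\top Sz-Nz\|^2\le\frac{2d}{n}\|N\|^2\|z\|^2 .$$

For $r\ge0$, each of the events $\|NS^\top\|>(2+r)\|N\|$ and $\|Sz\|>(2+r)\|z\|$ has probability at most $e^{-r^2/2}$.

### 3.2 Signal II: Learned Auxiliary Costs

A policy $u_t=\sum_{i=1}^hM_iy_{t-i}$ uses $y_t$ only through

$$\boxed{r_{t,i}=M_iy_t,\qquad i=1,\dots,h.}$$

By (1), these are the TD errors of the rows of $M_1S,\dots,M_hS$. The policy can therefore be executed exactly with $hd$ evaluations per step, without computing $y_t$.

### 3.3 Signal III: Probes

Choose a uniformly random set $J_t\subseteq[n]$ of size $q$, and evaluate those coordinates of $y_t$. With $\nu=n/q$, set

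$$\boxed{\hat y_t=\nu\sum_{i\in J_t}(y_t)_i\,e_i.}$$

**Lemma 3.** Given $S$, we have $\mathbb E\hat y_t=y_t$, $\mathbb E\|\hat y_t\|^2=\nu\|y_t\|^2$, and $\|\hat y_t\|\le\nu\|y_t\|$.

We write $Y_t=(y_{t-1};\dots;y_{t-h})\in\mathbb R^{hn}$ and define $\hat Y_t$ in the same way from the probes.

## 4 Algorithm and Main Theorem

Define the memory $h=\lceil3\log T/\log(1/\rho)\rceil$ and the accuracy

$$\varepsilon=\min\left\{1,\ \max\left\{\Big(\frac dm\Big)^{\frac12},\ \Big(\frac{d^3}{T}\Big)^{\frac1{2p+2}},\ \Big(\frac{d^4}{kT}\Big)^{\frac1{2p+4}}\right\}\right\}. \tag{2}$$

If $\varepsilon=1$, the algorithm plays zero throughout. Otherwise it uses

$$n=\Big\lceil\frac d{\varepsilon^2}\Big\rceil,\quad q=\min\{n,k-hd\},\quad \sigma^2=\frac{\varepsilon^2}d,\quad b=\Big\lceil\frac{d^2\nu}{\varepsilon^2}\Big\rceil,\quad \eta=\frac{\varepsilon^p}b .$$

Let $\Lambda=2+4\sqrt{\log T}$. Let $\mathcal K$ be the set of matrices $[M_1\cdots M_h]\in\mathbb R^{d\times hn}$ with $\|M_i\|\le\Lambda\kappa(1+\kappa)/\gamma$ for all $i$, and let $\Pi_{\mathcal K}$ be Frobenius projection onto it.

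> **Algorithm 1: Narrow GPC**
>
> 1. Draw $S$ and fit its rows. Set $M^1=0$. Split the rounds into epochs $I_1,I_2,\dots$ of length $b$, the last possibly shorter.
> 2. In each round $t\in I_j$:
>    - Play $u_t=\sum_{i=1}^hr_{t-i,i}+\xi_t$ with fresh $\xi_t\sim\mathcal N(0,\sigma^2I_d)$, and observe $o_t$.
>    - Evaluate $r_{t,i}=M_i^jy_t$ for $i=1,\dots,h$, and a fresh probe $\hat y_t$.
>    - Call $t$ *interior* if $t-2h\in I_j$. In that case set $g_t=\sigma^{-2}o_t\sum_{s=t-h}^t\xi_s\hat Y_s^\top$. Otherwise set $g_t=0$.
> 3. After epoch $j$, set $M^{j+1}=\Pi_{\mathcal K}[M^j-\eta G_j]$, where $G_j=\sum_{t\in I_j}g_t$.

**Theorem 4.** Let $p\in\{1,2\}$ and $d\le k\le m\le\infty$, with $k$ finite, and define $\varepsilon$ by (2).

**(a)** If $k\ge2hd$, then Algorithm 1 is an $(m,k)$-controller, and for every $d_x$,
$$\mathrm{Regret}\le\widetilde O(T\varepsilon^p).$$

**(b)** Fix any system satisfying Assumption 1 with $d_x\ge\lceil2d/\varepsilon^2\rceil$. For every $(m,k)$-controller, even one that knows $A$ and $B$, there are admissible costs and disturbances with
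$$\mathrm{Regret}\ge c\,T\varepsilon^p,$$
where $c>0$ is an absolute constant.

Expanding $T\varepsilon^p$ gives the formulas in the abstract. For $k\ge2hd$, the smooth lower bound holds even for quadratic costs (Appendix C.4). The next theorem shows that the width required in part (a) has the right order.

**Theorem 5.** Let $k\ge1$ and $H=\lceil2k/d\rceil$. Suppose $d_x\ge Hd$ and $T>H$. On any system satisfying Assumption 1, and for either value of $p$, every $(\infty,k)$-controller has worst-case regret at least $cT\rho^{2H}/H^3$, where $c>0$ is absolute.

Hence regret $T^{1-\Omega(1)}$ requires $k=\Omega(d\log T)$. We record three consequences of Theorem 4.

**The width needed for the best rate.** The middle term of (2) is the only one that remains with unlimited budgets. It dominates the other two exactly when both budgets are at least $\sqrt{T/d}$ for $p=1$, or $T^{1/3}$ for $p=2$. With that many value functions, up to logarithms, the bounds of Ghai et al. improve by factors $d^{1/4}$ and $d^{1/3}$, respectively, when $d_x\ge d$.

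**Fixed and learned signals.** When $m=k$, the third term of (2) is a weighted geometric mean of the first two. Algorithm 1 can then be run from the fixed signal $y_t$, so random auxiliary costs are optimal among fixed ones. At width $2hd$, every fixed signal has regret $\Omega(T/(\log T)^{p/2})$. A learned signal of the same width attains $\widetilde O(d^{1/2}T^{5/6})$ for $p=1$ and $\widetilde O((dT)^{3/4})$ for $p=2$.

**The value-gradient signal.** The first pseudo-disturbance of Ghai et al., PD1, has mean $Cw_t$ for a fixed matrix $C$ with $d$ rows (their Lemma 1). They report weak empirical performance and suggest variance as the cause. In the worst case there is a second obstacle. The exact mean $Cw_t$ consists of the TD errors of the rows of $C\mathcal T^{-1}$. Theorem 4(b) with $m=k=d$ therefore gives linear regret for this noiseless signal whenever $d_x\ge2d$.

### 4.1 Derivation of the Update

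By stability, $o_t$ is nearly a function of $u_{t-h},\dots,u_t$. In an interior round these actions are Gaussian with means $M^jY_s$. Differentiating their density gives the estimator $\sigma^{-2}o_t\sum_s\xi_sY_s^\top$.

The probes of an epoch do not affect that epoch's actions. Replacing $Y_s$ by $\hat Y_s$ therefore preserves the mean and raises the second moment to $\widetilde O(d^2\nu/\varepsilon^2)$. Since the true gradient has norm $\widetilde O(1)$, batching $b$ rounds does not increase the order of the regret.

Batching also makes the learned costs cheap to maintain. Suppose the value functions are linear heads on a shared representation. Rebuilding the $hd$ learned heads takes $hdn$ scaled additions of heads per epoch. Since $b\ge dn/2$, this is at most $2h$ per round.

## 5 The Hard Instance

For the lower bound, set $n=\lceil2d/\varepsilon^2\rceil$ and place all disturbances in the first $n$ state coordinates. Naming $\ell$ then reveals $\langle v,w_t\rangle$, where $v\in\mathbb R^n$ is the projection of $\mathcal T^\top\ell$ onto those coordinates. We call $v$ a *query*.

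Draw the following independently:

- each $w_t$ uniformly from the unit sphere of $\mathbb R^n$;
- each $\zeta_t$ from the density $\psi(z)=\cos^2(\pi z/2)$ on $[-1,1]$;
- $\Theta\in\mathbb R^{d\times n}$ from the density $P_0(\Theta)\propto e^{-8n\|\Theta\|_F^2}(1-\|\Theta\|)_+^2$.

The costs are

$$c_t(x,u)=\phi_\varepsilon(u-\Theta w_{t-1})+\zeta_t,\qquad \phi_\varepsilon(v)=\varepsilon^{p-1}\Big(\sqrt{\varepsilon^2+\|v\|^2}-\varepsilon\Big).$$

The function $\phi_\varepsilon$ is convex and nonnegative, with $\|\nabla\phi_\varepsilon\|\le\varepsilon^{p-1}$ and $\|\nabla^2\phi_\varepsilon\|\le\varepsilon^{p-2}$. Since $\|\Theta\|\le1$, every realization is admissible. The comparator with $M_1=\Theta$ and all other matrices zero pays $\sum_t\zeta_t$. The average regret over instances is therefore at least

$$\sum_{t=1}^T\mathbb E\,\phi_\varepsilon(u_t-\Theta w_{t-1}). \tag{3}$$

Each budget limits what the controller can learn about $\Theta$.

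**Lemma 6.** Suppose $m\le n$. Let $P_t$ project onto the span of the queries of rounds $1,\dots,t$, and let $P_t^\perp=I-P_t$. Then $\mathbb E\|\Theta P_t^\perp\|_F^2\ge(1-m/n)\,d/160$.

**Lemma 7.** Every bounded function $\hat\Theta$ of the controller's random seed and observations satisfies

$$\mathbb E\|\hat\Theta-\Theta\|_F^2\ge\frac{(dn)^2}{160\,dn^2+\pi^2T\varepsilon^{2p-2}\min\{1,\,3(k+d)/n\}} .$$

Lemma 7 is the main step. Revealing $w_t$ to the estimator would give a simple likelihood, but would lose the factor $(k+d)/n$. We instead reveal $d$ extra coordinates of $w_t$ in a frame that depends on $\Theta$, without revealing the frame. These coordinates are independent of $\Theta$, yet they still make the likelihood explicit.

## 6 Conclusion

The number of value functions that a pseudo-disturbance needs is governed by the horizon and the action dimension. Random auxiliary costs are an optimal choice of what to fit, and learning which combinations to evaluate reduces the width to $O(d\log T)$ at a sharp price in regret.

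Our results assume exact value functions, linear auxiliary costs and an oblivious adversary. The lower bounds concern large $d_x$ and controllers that do not read the state directly. Approximate value functions, and the sharp rates for small $d_x$, are not addressed here.

## A Pseudo-Disturbance Proofs

We use the following fact (Davidson and Szarek, 2001). An $n\times d$ matrix $G$ with independent standard Gaussian entries satisfies

$$\mathbb E\|G\|\le\sqrt n+\sqrt d,\qquad \Pr\big(\|G\|>\sqrt n+\sqrt d+r\big)\le e^{-r^2/2}. \tag{4}$$

**Proof of Lemma 2.** The vector $NS^\top Sz$ is the average of $n$ independent copies of $Ns\langle s,z\rangle$, where $s\sim\mathcal N(0,I)$. Each copy has mean $Nz$ and second moment $\|N\|_F^2\|z\|^2+2\|Nz\|^2$. The mean squared error is therefore

$$\big(\|N\|_F^2\|z\|^2+\|Nz\|^2\big)/n\le2d\|N\|^2\|z\|^2/n.$$

Let the columns of $U$ be an orthonormal basis of the row space of $N$. Then $\|NS^\top\|\le\|N\|\|SU\|$, and $\sqrt nSU$ is standard Gaussian with at most $d\le n$ columns. Now apply (4). The bound for $Sz$ is the case of one column. ∎

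**Proof of Lemma 3.** Each coordinate is kept with probability $1/\nu$ and is multiplied by $\nu$ when kept. ∎

## B Upper Bound

### B.1 Idealized Cost and Proof of Theorem 4(a)

If $\varepsilon=1$, playing zero has regret $O(T)$. Assume from now on that $\varepsilon<1$.

By (2), $d/\varepsilon^2\le m$, so $n\le m$. All named costs lie in the row space of $S$, and each round names $hd+q\le k$ of them. Hence Algorithm 1 is an $(m,k)$-controller.

Since $k-hd\ge k/2$ and $n\le2d/\varepsilon^2$, we have $\nu\le\max\{1,4d/(k\varepsilon^2)\}$. By (2), this gives $d^3\nu\le4T\varepsilon^{2p+2}$. We will use the consequences

$$db\le8T\varepsilon^{2p},\qquad b\ge\varepsilon^{-2},\qquad d\le T,\qquad T\varepsilon^p\ge1. \tag{5}$$

Let $x_t^0$ be the state under zero controls. For a control sequence $v$, define the idealized cost

$$F_t(v)=c_t\Big(x_t^0+\sum_{i=1}^hA^{i-1}Bv_{t-i},\ v_t\Big).$$

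Given $S$, define

$$f_t(M)=\mathbb E_\xi F_t\big((MY_s+\xi_s)_{s\ge1}\big).$$

This function is convex in $M$. Call a random control sequence *tame* if $\mathbb E\|v_s\|^8\lesssim1$ for all $s$.

**Lemma 8.** Let $v$ be tame, and let $x^v$ be the states it produces.

1. $\|F_t(v)\|_{L^4}\lesssim1$ and $\|c_t(x_t^v,v_t)-F_t(v)\|_{L^4}\lesssim T^{-3}$.
2. If $\mathbb E\|v_s-\mathbb Ev_s\|^2\lesssim\varepsilon^2$ for all $s$, then $\mathbb EF_t(v)-F_t(\mathbb Ev)\lesssim\varepsilon^p$.

Fix a comparator $M^*$, with trajectory $(x_t^*,u_t^*)$. Define $\tilde M=[\tilde M_1\cdots\tilde M_h]$ by

$$\tilde M_i=M_i^*\mathcal T^{-1}S^\top.$$

By Lemma 2, the sequence $v_s=\tilde MY_s+\xi_s$ is tame. Its mean is $\sum_{i\le h}M_i^*w_{s-i}$, which is within $O(\rho^h)=O(T^{-3})$ of $u_s^*$. Its mean squared deviation is $\lesssim d/n+d\sigma^2\le2\varepsilon^2$. Lemma 8 and the subgradient bound give

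$$\sum_t\big(\mathbb Ef_t(\tilde M)-c_t(x_t^*,u_t^*)\big)\lesssim T\varepsilon^p. \tag{6}$$

It remains to bound $\mathbb E\sum_t(o_t-f_t(\tilde M))$. Call $S$ *good* if $\tilde M\in\mathcal K$ and $\|y_t\|\le\Lambda\|\mathcal T\|$ for all $t\le T$. By Lemma 2, $S$ fails to be good with probability at most $(h+T)T^{-8}$.

Projection onto $\mathcal K$ ensures that $\|u_t\|\lesssim\sum_{i\le h}\|y_{t-i}\|+\|\xi_t\|$. So the algorithm's controls are tame, both unconditionally and given any good $S$. By Lemma 8 and Cauchy–Schwarz, the event that $S$ is not good contributes $\widetilde O(1)$ to the sum. We now condition on a good $S$.

**Lemma 9.** Given a good $S$, every epoch $j$ and every interior $t\in I_j$ satisfy

$$\big|\mathbb E\langle g_t-\nabla f_t(M^j),\,M^j-\tilde M\rangle\big|\lesssim1/T,\qquad \mathbb E\|G_j\|_F^2\lesssim b|I_j|.$$

There are at most $2h\lceil T/b\rceil\lesssim1+T\varepsilon^2$ non-interior rounds, and each contributes $\widetilde O(1)$.

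In an interior round $t\in I_j$, we have $u_s=M^jY_s+\xi_s$ for $t-h\le s\le t$, and $M^j$ is independent of these $\xi_s$. Thus $\mathbb EF_t(u)=\mathbb Ef_t(M^j)$. Lemma 8, convexity and Lemma 9 give

$$\mathbb E\sum_{t\text{ interior}}\big(o_t-f_t(\tilde M)\big)\le\mathbb E\sum_j\langle G_j,M^j-\tilde M\rangle+\widetilde O(1).$$

Since $\tilde M\in\mathcal K$, projection does not increase the distance to $\tilde M$. Expanding the squared distances and telescoping,

$$\mathbb E\sum_j\langle G_j,M^j-\tilde M\rangle\le\frac{\|\tilde M\|_F^2}{2\eta}+\frac\eta2\sum_j\mathbb E\|G_j\|_F^2\lesssim\frac{db}{\varepsilon^p}+T\varepsilon^p\lesssim T\varepsilon^p.$$

Here we used $\|M\|_F^2\lesssim d$ on $\mathcal K$, and then (5). Adding (6) completes the proof. ∎

### B.2 Proof of Supporting Claims

Assumption 2 implies

$$|c_t(z)-c_t(z')|\le\kappa(1+\|z\|+\|z'\|)\|z-z'\|. \tag{7}$$

**Proof of Lemma 8.** Let $z$ be the argument of $c_t$ in $F_t(v)$, and let $z'=(x_t^v,v_t)$. Stability and Minkowski's inequality bound the $L^8$ norms of $z$ and $z'$ by $\widetilde O(1)$. They bound that of $z-z'$ by $\widetilde O(\rho^h)$, and $\rho^h\le T^{-3}$. Part 1 follows from (7), the bound $|c_t(0)|\le\kappa$, and Hölder's inequality.

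For part 2, $z$ is affine in $v$, so $F_t(\mathbb Ev)=c_t(\mathbb Ez)$ and $\mathbb E\|z-\mathbb Ez\|^2\lesssim\varepsilon^2$. For $p=1$, apply (7) and Cauchy–Schwarz. For $p=2$, expand $c_t$ at $\mathbb Ez$. The linear term has mean zero, and the remainder is at most $\frac\kappa2\|z-\mathbb Ez\|^2$. ∎

**Proof of Lemma 9.** Let $\mathbb E_j$ denote expectation given $S$ and everything before epoch $j$. For interior $t$, let $\tilde g_t$ be $g_t$ with $o_t$ replaced by $F_t(u)$.

Under $\mathbb E_j$, the value $F_t(u)$ depends only on $\xi_{t-h},\dots,\xi_t$. The probes in $\tilde g_t$ depend only on $J_{t-2h},\dots,J_{t-1}$. All these variables are independent and are drawn within the epoch. Lemma 3 and differentiation of the Gaussian density give

$$\mathbb E_j\tilde g_t=\sigma^{-2}\sum_{s=t-h}^t\mathbb E_j[F_t(u)\xi_s]\,Y_s^\top=\nabla f_t(M^j).$$

By (7) and goodness of $S$, we have $\|\nabla f_t(M^j)\|_F\lesssim1$. By Lemmas 3 and 8,

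$$\mathbb E_j\|\tilde g_t\|_F^2\le\frac{h+1}{\sigma^4}\sum_{s=t-h}^t\mathbb E_j\big[F_t(u)^2\|\xi_s\|^2\big]\,\mathbb E_j\|\hat Y_s\|^2\lesssim\frac{d\nu}{\sigma^2}\le b .$$

If $|t-t'|>2h$, then $\tilde g_t$ and $\tilde g_{t'}$ are independent under $\mathbb E_j$. Summing separately over distant and nearby pairs,

$$\mathbb E_j\Big\|\sum_{t\in I_j\text{ interior}}\tilde g_t\Big\|_F^2\lesssim|I_j|^2+b|I_j|\le2b|I_j|.$$

Finally, Lemma 8, Hölder's inequality and $\|\hat Y_s\|\lesssim\nu$ yield

$$\big(\mathbb E\|g_t-\tilde g_t\|_F^2\big)^{1/2}\lesssim\sigma^{-2}T^{-3}\varepsilon\nu\le bT^{-3}\le8T^{-2}.$$

Both claims follow, since $\|M^j-\tilde M\|_F\lesssim\sqrt d\le T$. ∎

## C Lower Bounds

### C.1 Proof of Theorem 4(b)

The following lemma converts uncertainty into error in the action.

**Lemma 10.** Let $w$ be uniform on the unit sphere of $\mathbb R^n$. Let $\Delta\in\mathbb R^{d\times n}$ be independent of $w$, with $\|\Delta\|\le1$ and $\mathbb E\|\Delta\|_F^2\ge\beta d$. If random vectors $e,e'$ have the same law and $e-e'=2\Delta w$, then

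$$\Pr\big(\|e\|^2\ge\beta d/(2n)\big)\ge\beta^2/24 .$$

Use the instance of Section 5, for which $2d/\varepsilon^2\le n\le3d/\varepsilon^2$. By (2), at least one of the following holds:

$$\text{(i) } m\le d/\varepsilon^2,\qquad\text{(ii) } T\varepsilon^{2p+2}\le d^3,\qquad\text{(iii) } kT\varepsilon^{2p+4}\le d^4.$$

Fix $1\le t<T$ and put $e=\Theta w_t-u_{t+1}$. Let $\mathcal H_t$ consist of the controller's seed and all its observations before the TD errors of round $t$. This history determines the queries of round $t$. Moreover, $w_t$ is independent of $(\Theta,\mathcal H_t)$.

*Case (i).* The action $u_{t+1}$ is a function of $\mathcal H_t$ and $P_tw_t$. Replacing $w_t$ by its reflection $w_t'=P_tw_t-P_t^\perp w_t$ preserves its conditional law and leaves $u_{t+1}$ unchanged. So $e'=\Theta w_t'-u_{t+1}$ has the same law as $e$. We have $e-e'=2\Delta w_t$ with $\Delta=\Theta P_t^\perp$. Since $m\le n/2$, Lemma 6 gives $\mathbb E\|\Delta\|_F^2\ge d/320$.

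*Cases (ii) and (iii).* In case (ii),

$$T\varepsilon^{2p-2}\le d^3/\varepsilon^4\le dn^2/4.$$

In case (iii), since $k\ge d$,

$$T\varepsilon^{2p-2}\,\frac{3(k+d)}n\le\frac{6d^4}{\varepsilon^6n}\le\frac34dn^2 .$$

In either case, Lemma 7 gives $\mathbb E\|\Theta-\mathbb E[\Theta\mid\mathcal H_t]\|_F^2\ge d/170$.

Draw $\Theta'$ from the law of $\Theta$ given $\mathcal H_t$, using fresh randomness. Since $u_{t+1}$ is a function of $(\mathcal H_t,w_t)$, the vector $e'=\Theta'w_t-u_{t+1}$ has the same law as $e$. We have $e-e'=2\Delta w_t$ with $\Delta=(\Theta-\Theta')/2$, and $\mathbb E\|\Delta\|_F^2\ge d/340$.

In all cases, Lemma 10 applies with $\beta=1/340$. Since $d/n\ge\varepsilon^2/3$,

$$\mathbb E\,\phi_\varepsilon(e)\ge\frac{\beta^2}{24}\Big(\sqrt{1+\beta/6}-1\Big)\varepsilon^p .$$

Summing in (3) gives average regret at least $cT\varepsilon^p$. Some realization of the instance therefore has regret of this order. ∎

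### C.2 Proof of Supporting Claims

**Proof of Lemma 10.** Let $X=\|\Delta w\|^2$. Then $\mathbb EX\ge\beta d/n$, and

$$\mathbb EX^2=\frac{\mathbb E\big[\|\Delta\|_F^4+2\|\Delta^\top\Delta\|_F^2\big]}{n(n+2)}\le\frac{3d^2}{n^2}.$$

The Paley–Zygmund inequality gives $\Pr(X\ge\beta d/(2n))\ge\beta^2/12$. Since $\max\{\|e\|^2,\|e'\|^2\}\ge X$, a union bound finishes the proof. ∎

**Proof of Lemma 7.**

*Step 1: the prior.* Let $\mathbb E_G$ denote expectation when $\Theta$ has independent $\mathcal N(0,1/(16n))$ entries, and let $\chi=(1-\|\Theta\|)_+$. By (4), $\mathbb E_G\|\Theta\|\le1/2$, so $\mathbb E_G\chi^2\ge1/4$.

Almost everywhere on the support of $P_0$, we have $\nabla\log P_0=-16n\Theta+2\nabla\chi/\chi$ and $\|\nabla\chi\|_F\le1$. Hence

$$\mathcal I_0:=\mathbb E\|\nabla\log P_0\|_F^2\le4\,\mathbb E_G\big[512n^2\|\Theta\|_F^2+8\big]=128dn^2+32\le160dn^2 .$$

*Step 2: van Trees with side information.* Suppose a random variable $\Omega$ has these three properties:

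- It is independent of $(\Theta,\zeta_{1:T})$.
- The controller's seed and observations are functions of $(\Omega,o_{1:T})$.
- We can write $o_t=\mu_t(\Theta;\Omega,o_{1:t-1})+\zeta_t$, with $\mu_t$ locally Lipschitz in $\Theta$.

Given $\Omega$, the density of $(\Theta,o_{1:T})$ is then $P_0(\Theta)\prod_t\psi(o_t-\mu_t)$. It is Lipschitz and compactly supported in $\Theta$. Its score is

$$\Psi=\nabla\log P_0(\Theta)-\sum_t\frac{\psi'(\zeta_t)}{\psi(\zeta_t)}\nabla_\Theta\mu_t .$$

The variable $\psi'(\zeta_t)/\psi(\zeta_t)$ has mean zero and variance $\pi^2$, and is independent of $(\Omega,\Theta,\zeta_{1:t-1})$. So the terms of $\Psi$ are orthogonal. This gives the first identity below, and integration by parts in each entry of $\Theta$ gives the second:

$$\mathbb E[\|\Psi\|_F^2\mid\Omega]=\mathcal I_0+\pi^2\sum_t\mathbb E[\|\nabla_\Theta\mu_t\|_F^2\mid\Omega],\qquad \mathbb E[\langle\hat\Theta-\Theta,\Psi\rangle\mid\Omega]=dn. \tag{8}$$

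By Cauchy–Schwarz,

$$\mathbb E\|\hat\Theta-\Theta\|_F^2\ge\frac{(dn)^2}{\mathcal I_0+\pi^2\sum_t\mathbb E\|\nabla_\Theta\mu_t\|_F^2}. \tag{9}$$

Taking $\Omega$ to be the seed together with $w_{1:T}$ gives $\|\nabla_\Theta\mu_t\|_F\le\varepsilon^{p-1}$. This proves the lemma when $3(k+d)\ge n$.

*Step 3: smaller side information.* Assume $k+d\le n$. As a measurable function of $\mathcal H_t$, choose an orthogonal matrix $[U_t\ W_t]$ such that the $k$ columns of $U_t$ span a space containing the queries of round $t$. Take a measurable polar decomposition

$$\Theta W_t=(\Theta W_tW_t^\top\Theta^\top)^{1/2}R_t,$$

where $R_t\in\mathbb R^{d\times(n-k)}$ has orthonormal rows. Define

$$a_t=U_t^\top w_t,\qquad \omega_t=R_tW_t^\top w_t,$$

and let $\Omega$ consist of the seed and all pairs $(a_t,\omega_t)$.

Condition on the seed, $\Theta$, $\zeta_{1:T}$ and $w_{1:t-1}$. Then $(a_t,\omega_t)$ lists the coordinates of $w_t$ along $k+d$ fixed orthonormal vectors. Its law does not depend on the conditioning. It follows by induction that $\Omega$ is independent of $(\Theta,\zeta_{1:T})$. Also,

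$$\mathbb E\big[\|a_t\|^2+\|\omega_t\|^2\big]=(k+d)/n .$$

The answers to the queries of round $t$ are determined by $\mathcal H_t$ and $a_t$. So, again by induction, $\mathcal H_t$, $U_t$, $W_t$ and $u_{t+1}$ are functions of $(\Omega,o_{1:t})$. We may therefore take $\mu_1=\phi_\varepsilon(u_1)$ and

$$\mu_{t+1}(\Theta)=\phi_\varepsilon\Big(u_{t+1}-\Theta U_ta_t-(\Theta W_tW_t^\top\Theta^\top)^{1/2}\omega_t\Big).$$

Theorem 1 of Araki and Yamagami (1981), applied to transposes padded with zeros, states that matrices $X,X'$ of equal size satisfy

$$\big\|(XX^\top)^{1/2}-(X'X'^\top)^{1/2}\big\|_F\le\sqrt2\,\|X-X'\|_F .$$

The argument of $\phi_\varepsilon$ is thus $(\|a_t\|+\sqrt2\|\omega_t\|)$-Lipschitz in $\Theta$. Consequently, almost surely,

$$\|\nabla_\Theta\mu_{t+1}\|_F^2\le3\,\|\nabla\phi_\varepsilon(u_{t+1}-\Theta w_t)\|^2\big(\|a_t\|^2+\|\omega_t\|^2\big). \tag{10}$$

The expectation is at most $3\varepsilon^{2p-2}(k+d)/n$. Substituting into (9) proves the lemma. ∎

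**Proof of Lemma 6.** Applying (9) with no observations and $\hat\Theta=0$ gives $\mathbb E\|\Theta\|_F^2\ge d/160$.

The prior and the disturbances are rotation invariant. We may therefore generate the instance as $\Theta=\Theta^0O$ and $w_t=O^\top w_t^0$, where $(\Theta^0,w^0)$ has the original law and $O$ is an independent uniformly random orthogonal matrix.

Condition on $\Theta^0$, $w^0$, $\zeta$ and the seed. The cost functions are now fixed, because $\Theta w_t=\Theta^0w_t^0$. A query $v$ returns $\langle Ov,w_t^0\rangle$.

Orthonormalize the queries in the order in which they are named. At the end of the run, extend the list by a fixed rule to $v_1,\dots,v_m$. Every observation made before $v_{i+1}$ is determined depends on $O$ only through $Ov_1,\dots,Ov_i$. Hence $v_{i+1}$ is a function of these images.

Given these images, $O$ is uniform among orthogonal matrices consistent with them. So $Ov_{i+1}$ is uniform on the unit sphere of their orthogonal complement. By induction, $(Ov_1,\dots,Ov_m)$ is a uniformly random orthonormal frame. Therefore

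$$\mathbb E\|\Theta P_t\|_F^2\le\sum_{i=1}^m\mathbb E\|\Theta^0Ov_i\|^2=\frac mn\,\mathbb E\|\Theta\|_F^2 .$$

Subtracting from $\mathbb E\|\Theta\|_F^2$ proves the claim. ∎

### C.3 Proof of Theorem 5

Set $n=Hd\ge2k$, $\lambda=\rho^H/(200H)$ and $\varepsilon_0=\lambda/\sqrt H$. Let $E_i\in\mathbb R^{d\times n}$ select the $i$th block of $d$ coordinates. The comparator with $M_i=\lambda E_i$ for $i\le H$, and zero afterwards, is admissible.

At the times $\tau=1,H+1,2H+1,\dots$, draw $w_\tau$ independently and uniformly from the unit sphere of $\mathbb R^n$. Set all other disturbances to zero. The comparator plays $u^*_{\tau+i}=\lambda E_iw_\tau$ for $1\le i\le H$. Use the costs

$$c_t(x,u)=\phi_{\varepsilon_0}(u-u_t^*)+\zeta_t,$$

with $\zeta_t$ as in Section 5.

Fix such a $\tau$ with $\tau+H\le T$. Consider a modified run in which the cost feedback in rounds $\tau+1,\dots,\tau+H$ is $\phi_{\varepsilon_0}(u_t)+\zeta_t$. At a given action, this shifts the feedback by at most $\lambda$. Since $\int|\psi'|=2$, such a shift changes its law by at most $\lambda$ in total variation. The two runs can therefore be coupled, with the same disturbances, so that their actions agree through round $\tau+H$ except with probability $H\lambda\le1/200$.

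In the modified run, these actions depend on $w_\tau$ only through $Pw_\tau$, where $P$ projects onto the span of the queries of round $\tau$. Choose $i$ uniformly from $[H]$, and let

$$e=E_iw_\tau-u_{\tau+i}/\lambda.$$

Reflecting $w_\tau$ as in case (i) gives a vector $e'$ of the same law with $e-e'=2E_iP^\perp w_\tau$. Moreover,

$$\mathbb E\|E_iP^\perp\|_F^2\ge(n-k)/H\ge d/2.$$

Lemma 10 with $\beta=1/2$ shows that $\|u_{\tau+i}-u^*_{\tau+i}\|\ge\varepsilon_0/2$ with probability at least $1/96$. In the true run, this probability is at least $1/96-1/200>1/200$.

Complete blocks cover at least $(T-1)/2$ rounds. The average regret is thus at least a constant times $T\varepsilon_0^p$, and $\varepsilon_0^p\ge\varepsilon_0^2=\rho^{2H}/(200^2H^3)$. ∎

### C.4 Quadratic Costs

**Proposition 11.** For $p=2$ and $k\ge2hd$, Theorem 4(b) holds for the costs $c_t(x,u)=\frac12\|u-\Theta w_{t-1}\|^2+\zeta_t$, with a constant $c>0$ depending only on $\rho$.

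**Proof.** These costs are admissible. Replace $\phi_\varepsilon$ by $\phi(v)=\|v\|^2/2$ in the preceding proof of Theorem 4(b). Case (i) is unchanged.

For the other cases, we may assume that (3) is at most $T\varepsilon^2$, since otherwise we are done. Because $\|\nabla\phi\|^2=2\phi$,

$$\sum_t\mathbb E\|\nabla\phi(u_t-\Theta w_{t-1})\|^2\le2T\varepsilon^2 .$$

With the side information of Step 2, the denominator in (9) is at most $\mathcal I_0+2\pi^2T\varepsilon^2$. This is $O(dn^2)$ in case (ii), and also in case (iii) when $k+d>n$.

In the remaining case, use the side information of Step 3. Let $\mathcal E$ be the event that $\|a_t\|^2+\|\omega_t\|^2\le Ck/n$ for all $t\le T$. Since $k\ge2hd$, concentration on the sphere and a union bound give $\Pr(\mathcal E)\ge1/2$ for some $C=C(\rho)$.

The event $\mathcal E$ is determined by $\Omega$. Multiply both identities in (8) by its indicator, and apply (10) and Cauchy–Schwarz. This gives

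$$\mathbb E\|\hat\Theta-\Theta\|_F^2\ge\frac{(dn/2)^2}{\mathcal I_0+6\pi^2CT\varepsilon^2k/n}.$$

By (iii), the denominator is again $O(dn^2)$. The estimation error is therefore $\Omega(d)$, and Lemma 10 gives regret $\Omega(T\varepsilon^2)$ as before. ∎
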